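# Three Graphs for ASCEND: A Short Proof of Lazy-Oracle Completeness, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:**
ASCEND learns ancestral relations in two-tier systems from small conditioning sets. Its main theorem makes two claims, presented as equivalent: no lazy oracle algorithm dominates ASCEND, and ASCEND is exactly as informative as the confounder blanket learner (CBL). The original argument passes through several auxiliary results and the completeness theorem for CBL.

**Results:**
We prove the first claim by inspecting three graphs on five observed variables. The proof allows hidden variables, as the CBL framework does, and uses only the definitions. The second claim is false, even without hidden variables, and no algorithm can satisfy both claims as written. A one-line change to ASCEND restores exact agreement with CBL on minimal conditioning sets. The changed algorithm is also undominated among procedures that reason about one pair at a time.

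## 1 Introduction

Multi-omic studies often measure background variables $\mathbf Z$, such as genotypes, that cannot be caused by the foreground variables $\mathbf X$, such as transcripts. This ordering turns simple patterns of conditional independence (CI) into statements about ancestry (Claassen and Heskes, 2011; Entner et al., 2013; Magliacane et al., 2016). CBL (Watson and Silva, 2022) searches for these patterns while conditioning on every known non-descendant of a pair. Its benchmark is the *lazy oracle*, which answers only queries of that form.

Smaller conditioning sets are usually obtained from Markov blankets. Pearl and Paz (2014) and Guo et al. (2022) study such reductions for covariate adjustment, and Li et al. (2025) confine the rules of Entner et al. to blankets. ASCEND (Asiedu and Watson, 2026) brings the idea to CBL. Theorem 4 of that paper asserts:

- **(C1)** No lazy oracle algorithm dominates ASCEND. This is their definition of *lazy-oracle completeness*.
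- **(C2)** ASCEND is exactly as informative as CBL, while using a minimal conditioning set.

The only earlier argument we know is theirs. It combines four lemmas, two auxiliary theorems and an induction on ancestral depth to reach (C2). It then imports Theorem 3 of Watson and Silva to obtain (C1).

Here we prove (C1) directly. To dominate ASCEND, a competitor must match it on every graph, so it suffices to find one conclusion of ASCEND that no lazy oracle algorithm can reach. Such a conclusion occurs in an M-structure, a configuration that Watson and Silva already identify as a weakness of full conditioning. The theorem cannot be proved in its entirety, because (C2) is false. We give a counterexample and a repair.

Section 2 describes the completeness proof, Section 3 the relation to CBL, and Section 4 the limitations. Definitions and full proofs follow in Appendices A and B.

## 2 Results

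### 2.1 Completeness from three graphs

Take one background variable $Z$, four foreground variables and hidden variables $U,U'$:

$$
\begin{aligned}
\mathcal G_0:&\quad X_2\leftarrow X_1\leftarrow U\to Z\leftarrow U'\to X_3\to X_4,\\
\mathcal G_1:&\quad Z\to X_1\to X_2\to X_3\to X_4,\qquad Z\to X_3,\\
\mathcal G_2:&\quad Z\to X_3\to X_4\to X_1\to X_2,\qquad Z\to X_1.
\end{aligned}
$$

The lazy oracle answers identically on these graphs, although they relate $X_2$ and $X_4$ in three different ways. A lazy oracle algorithm must therefore abstain on this pair. On $\mathcal G_0$, however, ASCEND drops $Z$ from both blankets in its second sweep and finds the pair independent. This proves (C1) for the published algorithm (Theorem 2).

### 2.2 The role of hidden variables

Asiedu and Watson list only observed vertices in their notation. However, their Theorem 2 treats confounded pairs with no separating set, and their definitions come from Watson and Silva, who allow hidden vertices. We allow them too.

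The choice matters. If hidden vertices are forbidden, ASCEND is dominated by a lazy oracle algorithm that temporarily withdraws entries from its matrix, which the printed definition does not prohibit (Proposition 3).

## 3 Comparison against CBL

Add a second background variable $Z'$ and an edge $Z'\to X_4$ to $\mathcal G_1$, and call the result $\mathcal G_3$. On this fully observed graph, CBL learns that $X_2$ is an ancestor of $X_4$ and ASCEND does not (Proposition 1).

The example also locates the gap in the original argument. Its Lemma 4 assumes that all ancestors have been discovered. Its Theorem 3 supplies this by claiming that every foreground parent–child pair is oriented. In $\mathcal G_3$, the edge $X_2\to X_3$ is never oriented.

The loss arises because ASCEND computes each blanket first and restricts it to the common non-descendants afterwards. Performing these operations in the opposite order gives an algorithm, ASCEND\*, that agrees with CBL at every step (Theorem 3).

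Agreement with CBL cannot yield (C1), because CBL is itself dominated by an algorithm that combines answers about different pairs (Proposition 2). Thus Theorem 3 of Watson and Silva also needs a restriction on the competitors. We give one under which ASCEND\* satisfies both claims.

| Claim | ASCEND | ASCEND\* |
|---|---|---|
| Sound | Yes | Yes |
| (C1), against all lazy oracle algorithms | Yes | No |
| (C1), against pairwise algorithms | Yes | Yes |
| (C2) | No | Yes |

## 4 Discussion

Lazy-oracle completeness of ASCEND has a short proof because ASCEND sometimes asks a question that the lazy oracle would refuse. The property does not say that ASCEND recovers everything a lazy oracle algorithm can recover. ASCEND beats CBL on $\mathcal G_0$, and CBL beats ASCEND on $\mathcal G_3$.

**Limitations.** All results concern exact CI oracles. ASCEND\* may compute two blankets per pair in each sweep, whereas ASCEND computes one per variable, so the reported running times need not carry over. We do not decide (C1) in the variant that forbids both hidden vertices and the withdrawal of entries. Claim (C2) remains false in that variant.

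### Conclusion

The published algorithm is sound and lazy-oracle complete in the framework of Watson and Silva. To guarantee exactly the inferences of CBL, blankets should be computed inside the common known non-descendants of each pair.

## A Method Details

### A.1 Notation and definitions

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathbf Z\cup\mathbf X\cup\mathbf U$, where $\mathbf U$ is hidden and may be empty. We write $X\prec Y$ if $X$ is an ancestor of $Y$, $X\preceq Y$ if $Y\not\prec X$, and $X\sim Y$ if both $X\preceq Y$ and $Y\preceq X$. Braces around singletons are often omitted.

An algorithm records relations between foreground variables in a matrix $\mathbf M$, initially all NA. An entry $\preceq$ is more informative than NA. Entries $\prec$ and $\sim$ are more informative still. The known non-descendants are

$$
\mathcal T_i=\mathbf Z\cup\{X_k: k\ne i,\ \mathbf M\text{ records }X_k\preceq X_i,\ X_k\prec X_i\text{ or }X_k\sim X_i\},
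\qquad
\mathbf A_{ij}=\mathcal T_i\cap\mathcal T_j .
$$

For $X\notin\mathcal T$, the Markov blanket of $X$ within $\mathcal T$ is

$$
\mathrm{MB}(X;\mathcal T)=\{W\in\mathcal T: W\not\perp X\mid\mathcal T\setminus W\}.
$$

**Definition 1 (Queries).** For a pair $X,Y\notin\mathbf S$, the *queries on* $\mathbf S$ are $X\perp Y\mid\mathbf S$ and, for each $W\in\mathbf S$ with $\mathbf C=\mathbf S\setminus W$,

$$
W\perp X\mid\mathbf C,\qquad W\perp Y\mid\mathbf C,\qquad W\perp X\mid\mathbf C\cup Y,\qquad W\perp Y\mid\mathbf C\cup X .
$$

**Definition 2 (Lazy oracle algorithm; Watson and Silva, 2022).** A *lazy oracle algorithm* obtains its information solely from queries for pairs $X_i,X_j$ on the current set $\mathbf A_{ij}$. Only sound procedures are considered: every entry recorded as known must be true in $\mathcal G$.

**Definition 3 (Dominance; Watson and Silva, 2022).** One algorithm *dominates* another if its output is at least as informative on every pair of every DAG, and more informative on some pair of some DAG.

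### A.2 Assumptions

**Assumption 1 (Tiers).** No vertex of $\mathbf Z$ descends from a vertex of $\mathbf X$.

**Assumption 2 (Exact oracle).** The distribution is Markov and faithful to $\mathcal G$, so the oracle's relation $\perp$ is $d$-separation.

### A.3 The algorithms

Given a pair $X,Y$ and a set $\mathbf S$, each algorithm first tries R3 below. If it fails, the algorithm tries R1 and R2 in both directions, for each *witness* $W\in\mathbf S$, with $\mathbf C=\mathbf S\setminus W$.

- **(R1)** If $W\not\perp Y\mid\mathbf C$ and $W\perp Y\mid\mathbf C\cup X$, record $X\prec Y$.
- **(R2)** If $W\perp X\mid\mathbf C$ and $W\not\perp X\mid\mathbf C\cup Y$, record $X\preceq Y$.
- **(R3)** If $X\perp Y\mid\mathbf S$, record $X\sim Y$.

After each sweep over the pairs, *closure* makes $\prec$ transitive and merges opposite $\preceq$ relations into $\sim$. Sweeps continue until nothing changes. The set used for $X_i,X_j$ is

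$$
\begin{aligned}
\text{CBL:}&\quad \mathbf A_{ij},\\
\text{ASCEND:}&\quad \mathbf S_{ij}=\bigl(\mathrm{MB}(X_i;\mathcal T_i)\cup\mathrm{MB}(X_j;\mathcal T_j)\bigr)\cap\mathbf A_{ij},\\
\text{ASCEND}^*\text{:}&\quad \mathbf S^*_{ij}=\mathrm{MB}(X_i;\mathbf A_{ij})\cup\mathrm{MB}(X_j;\mathbf A_{ij}).
\end{aligned}
$$

The intersection in $\mathbf S_{ij}$ is the guard of Asiedu and Watson, as specified after their equation (2) and used in their Lemma 3.

A *schedule* specifies which pairs are visited, in what order, and when the sets $\mathcal T_i$ are refreshed. As published, ASCEND refreshes after each sweep and CBL after each pair. We take pairs $(i,j)$, $i>j$, in lexicographic order. Both pseudocodes visit only NA pairs. All our results also hold if pairs marked $\preceq$ are revisited.

### A.4 Standard facts

The proof of Theorem 2 needs nothing from this subsection.

**Walks.** A walk may repeat vertices. It is *open given* $\mathbf C$ if each interior occurrence of a vertex is a collider exactly when that vertex lies in $\mathbf C$. Two vertices outside $\mathbf C$ are $d$-connected given $\mathbf C$ if and only if an open walk joins them (Shachter, 1998). By truncating, we always choose such a walk so that it does not revisit its ends. Two consequences are immediate.

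- **(W1)** An interior non-collider of an open walk is an ancestor of an end or of a member of $\mathbf C$. To see this, follow the arrows out of it along the walk.
- **(W2)** Let $A,B,D\notin\mathbf C$ be distinct, and let $B$ have no descendant in $\mathbf C$. If $A\not\perp B\mid\mathbf C$ and $B\prec D$, then $A\not\perp D\mid\mathbf C$. To see this, append a directed path.

**Graphoid properties.** For disjoint sets, $d$-separation is symmetric and the following are equivalent (Pearl, 1988, Chapter 3):

- **(a)** $\mathbf I\perp\mathbf J\cup\mathbf K\mid\mathbf C$;
- **(b)** $\mathbf I\perp\mathbf J\mid\mathbf C$ and $\mathbf I\perp\mathbf K\mid\mathbf C$;
- **(c)** $\mathbf I\perp\mathbf J\mid\mathbf C$ and $\mathbf I\perp\mathbf K\mid\mathbf C\cup\mathbf J$;
- **(d)** $\mathbf I\perp\mathbf J\mid\mathbf C\cup\mathbf K$ and $\mathbf I\perp\mathbf K\mid\mathbf C\cup\mathbf J$.

Iterating (a)$\Leftrightarrow$(d) gives the usual description of the blanket. For $\mathbf S\subseteq\mathcal T$,

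$$
X\perp\mathcal T\setminus\mathbf S\mid\mathbf S\iff\mathbf S\supseteq\mathrm{MB}(X;\mathcal T).\tag{1}
$$

## B Theoretical Guarantees

### B.1 Soundness

Call $\mathbf S$ *valid* for $X,Y\notin\mathbf S$ if it contains no descendant of either. Soundness of the rules on valid sets is known (Entner et al., 2013; Magliacane et al., 2016; Watson and Silva, 2022), and we include a proof. The first lemma is a form of weak transitivity (Pearl, 1988).

**Lemma 1 (Activation compares blankets).** *Suppose $X\not\perp Y\mid\mathbf S$. Then $W$ is an R2 witness for $X\preceq Y$ if and only if $W\in\mathrm{MB}(Y;\mathbf S)\setminus\mathrm{MB}(X;\mathbf S)$.*

*Proof.* Put $\mathbf C=\mathbf S\setminus W$. Both conditions include $W\perp X\mid\mathbf C$, so assume this. If also $W\perp Y\mid\mathbf C$, then (b)$\Rightarrow$(d) gives $W\perp X\mid\mathbf C\cup Y$, and $W$ is not a witness.

Otherwise take a walk from $W$ to $Y$ open given $\mathbf C$, and one from $Y$ to $X$ open given $\mathbf S$. The second avoids $W$, since its part after the last visit to $W$ would connect $W$ to $X$ given $\mathbf C$. Hence both are open given $\mathbf C$. Their concatenation is not, so the single occurrence of $Y$ on it is a collider. The concatenation is therefore open given $\mathbf C\cup Y$. ∎

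**Theorem 1 (Soundness).** *R1–R3 are correct on every valid set. Hence CBL, ASCEND and ASCEND\* record only true relations.*

*Proof.* *R1.* A walk from $W$ to $Y$ that is open given $\mathbf C$, but not given $\mathbf C\cup X$, has $X$ as a non-collider. By (W1) and validity, $X\prec Y$.

*R2.* Lemma 1 gives $W\not\perp Y\mid\mathbf C$. If $Y\prec X$, then (W2) contradicts $W\perp X\mid\mathbf C$.

*R3.* A directed path between $X$ and $Y$ would avoid $\mathbf S$ and so be open.

While $\mathbf M$ is correct, every subset of $\mathbf A_{ij}$ is valid. Closure preserves truth, so induction on the updates completes the proof. ∎

### B.2 Completeness

**Theorem 2 (Lazy-oracle completeness).** *No lazy oracle algorithm dominates ASCEND.*

*Proof.* Consider $\mathcal G_0,\mathcal G_1,\mathcal G_2$ from Section 2.1. Each satisfies Assumption 1.

*Step 1. In all three graphs, the only queries on $\{Z\}$ that return independence are*

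$$
Z\perp X_2\mid X_1\qquad\text{and}\qquad Z\perp X_4\mid X_3.\tag{2}
$$

These hold because $X_1$ is the only parent of $X_2$, $X_3$ is the only parent of $X_4$, and $Z$ is a non-descendant of both. In each graph, $Z$ is joined to each of $X_1$ and $X_3$ by an edge or a hidden common parent. These paths, extended where necessary by $X_1\to X_2$ or $X_3\to X_4$, give dependence in every other query with endpoint $Z$. Finally, any two foreground variables are dependent given $Z$. Indeed, $\mathcal G_0$ is a path whose only collider is $Z$, while in $\mathcal G_1$ and $\mathcal G_2$ the foreground is a directed path.

*Step 2. On $\mathcal G_0$, every lazy oracle algorithm returns NA for $X_2,X_4$.*

Run the algorithm on the three graphs in parallel, with the same random choices if it makes any. Suppose the runs agree so far. Then $\mathbf M$ is true in both $\mathcal G_1$ and $\mathcal G_2$. These graphs order the blocks $\{X_1,X_2\}$ and $\{X_3,X_4\}$ oppositely, so every entry between the blocks is NA. A foreground member of $\mathbf A_{ij}$ would thus share a block with both $X_i$ and $X_j$, which is impossible in blocks of size two. Hence every $\mathbf A_{ij}$ equals $\{Z\}$, and by Step 1 the next query has the same answer in all three runs. By induction the runs agree throughout, and the entry for $X_2,X_4$ stays NA.

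*Step 3. On $\mathcal G_0$, ASCEND returns $X_2\sim X_4$.*

In the first sweep all blankets equal $\{Z\}$. By Step 1, ASCEND records exactly $X_1\prec X_2$ and $X_3\prec X_4$. In the second sweep, $\mathcal T_2=\{Z,X_1\}$ and $\mathcal T_4=\{Z,X_3\}$. By (2), neither blanket contains $Z$, so $\mathbf S_{24}=\emptyset$. The only path between $X_2$ and $X_4$ is blocked at the collider $Z$, and R3 fires.

Every lazy oracle algorithm is therefore less informative than ASCEND on this pair of this DAG, so none dominates it. ∎

**Remark 1 (Other readings).** Step 2 applies whether or not entries may be withdrawn. The guard might also be read as deleting only true, or only known, descendants. Step 3 then gives $\mathbf S_{24}=\{X_1,X_3\}$, and R3 still fires.

### B.3 Failure of equivalence

The graph $\mathcal G_0$ already refutes (C2). The next example shows that ASCEND can also lose information.

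**Proposition 1.** *On the fully observed graph $\mathcal G_3$, CBL returns $X_2\prec X_4$, while ASCEND returns only $X_2\preceq X_4$.*

*Proof.* In ASCEND's first sweep, $X_4$ has blanket $\{Z,Z'\}$ and the other variables have blanket $\{Z\}$. Conditioning on $Z'$ changes no answer about the other vertices. By Step 1 above, R3 never fires, and $Z$ witnesses exactly $X_1\prec X_2$ and $X_3\prec X_4$. By Lemma 1, $Z'$ witnesses $X_a\preceq X_4$ for $a\le3$. It is not an R1 witness, being adjacent to $X_4$ and independent of each such $X_a$ given $Z$.

In the second sweep, the blankets of $X_1,\dots,X_4$ are $\{Z\}$, $\{X_1\}$, $\{Z\}$ and $\{X_3,Z'\}$. Among the pairs not fully resolved, only $X_2,X_4$ receives a new set, namely $\{X_1,Z'\}$. If this pair is revisited, the only sound improvement is $X_2\prec X_4$ by R1. But $Z'$ is adjacent to $X_4$, and $X_1\leftarrow Z\to X_3\to X_4$ is open given $\{Z',X_2\}$. There is no witness, and ASCEND stops.

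CBL finds $X_1\prec X_2$ and $X_1\preceq X_4$ in the same way. It then reaches $X_2,X_4$ with $\mathbf A_{24}=\{Z,Z',X_1\}$. Since $X_1\not\perp X_4\mid\{Z,Z'\}$ and $X_1\perp X_4\mid\{Z,Z',X_2\}$, R1 fires. ∎

The next proof uses the familiar collider inference from pairwise independences (see Textor et al., 2015). Watson and Silva note that CBL can miss colliders. We observe that lazy queries suffice to detect this one.

**Proposition 2.** *A lazy oracle algorithm dominates CBL. Hence no algorithm satisfies both (C1) and (C2).*

*Proof.* For distinct $a,b,c$, (W2) justifies the rule

$$
X_a\perp X_b\mid\mathbf Z\ \text{ and }\ X_b\not\perp X_c\mid\mathbf Z\quad\Longrightarrow\quad X_a\preceq X_c .
$$

Ask all these queries while $\mathbf M$ is still empty, run CBL, and then add the conclusions of this rule. This is a lazy oracle algorithm that is never less informative than CBL.

Now take $X_1\to X_3\leftarrow X_2$ with one isolated background vertex $Z$. CBL records only $X_1\sim X_2$, because $\mathbf A_{13}=\mathbf A_{23}=\{Z\}$ and $Z$ witnesses nothing. The extra rule gives $X_1\preceq X_3$. ∎

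### B.4 Restoring equivalence

The next lemma applies the standard blanket reduction (compare Guo et al., 2022, Lemma 1) to the queries of Definition 1. It makes no assumption about ancestors, so it holds at every stage of a run.

**Lemma 2 (Exact localisation).** *Let $X,Y\notin\mathbf A$ and $\mathbf S=\mathrm{MB}(X;\mathbf A)\cup\mathrm{MB}(Y;\mathbf A)$. Then $\mathbf S$ is the smallest subset of $\mathbf A$ with $\{X,Y\}\perp\mathbf A\setminus\mathbf S\mid\mathbf S$. Rules R1–R3 have the same witnesses and conclusions on $\mathbf S$ as on $\mathbf A$.*

*Proof.* The first claim follows from (1) and (a)$\Leftrightarrow$(b). Put $\mathbf R=\mathbf A\setminus\mathbf S$. Up to exchanging $X$ and $Y$, each query on $\mathbf S$ has the form $X\perp V\mid\mathbf C$, where $\mathbf C\cup V$ is $\mathbf S$ or $\mathbf S\cup Y$. In either case the first claim gives $X\perp\mathbf R\mid\mathbf C\cup V$. Hence (c)$\Leftrightarrow$(d) reads

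$$
X\perp V\mid\mathbf C\iff X\perp V\mid\mathbf C\cup\mathbf R .
$$

The right side is the corresponding query on $\mathbf A$. Finally, any $W\in\mathbf R$ lies in neither blanket. By (b)$\Rightarrow$(d), all four of its queries on $\mathbf A$ return independence, so it is not a witness. ∎

This lemma is all that (C2) requires for ASCEND\*. To recover a form of (C1) as well, Proposition 2 forces us to restrict the competitors.

**Definition 4 (Pairwise algorithm).** A *pairwise algorithm* is a sound procedure obtained from CBL by replacing R1–R3 with an arbitrary fixed function $f$. The input of $f$ is the table of answers for the current pair on $\mathbf A_{ij}$, without variable names or tiers. Its output is an entry to be conjoined with the present one.

The following two-variable statement is in the spirit of the completeness results of Entner et al. (2013) and Watson and Silva (2022). We prove it directly.

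**Lemma 3 (The rules exhaust one table).** *Let $\mathbf X=\{X,Y\}$. If R1–R3 on $\mathbf Z$ leave open one of the relations $X\prec Y$, $Y\prec X$, $X\sim Y$, then that relation holds in some DAG satisfying Assumption 1 with the same answers on $\mathbf Z$.*

*Proof.* If R1 or R3 fires, only the true relation remains. Otherwise put $\mathbf B_X=\mathrm{MB}(X;\mathbf Z)$ and $\mathbf B_Y=\mathrm{MB}(Y;\mathbf Z)$. Then

$$
W\not\perp X\mid(\mathbf Z\setminus W)\cup Y\iff W\in\mathbf B_X\cup\mathbf B_Y .\tag{3}
$$

For $W\in\mathbf B_X$ this is the failure of R1, and for $W\notin\mathbf B_X$ it is Lemma 1. The same holds with $X$ and $Y$ exchanged. Thus the two blankets determine the table.

Form a DAG whose only edges are $W\to X$ for $W\in\mathbf B_X$, $W\to Y$ for $W\in\mathbf B_Y$, and $X\leftarrow U\to Y$ with $U$ hidden. Its background vertices are sources, so conditioning on them blocks all paths through them. It therefore has the same blankets. The hidden parent gives $X\not\perp Y\mid\mathbf Z$ and both versions of (3). This DAG realises $X\sim Y$ with the same table.

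If R2 leaves $X\prec Y$ open, then $\mathbf B_X\subseteq\mathbf B_Y$ by Lemma 1, and adding $X\to Y$ changes no answer. The case $Y\prec X$ is symmetric. ∎

**Theorem 3 (Corrected equivalence).** *Fix any common schedule.*

1. *ASCEND\* and CBL hold the same matrix after every step.*
2. *The set $\mathbf S^*_{ij}$ is the smallest subset of $\mathbf A_{ij}$ that separates $\{X_i,X_j\}$ from the rest of $\mathbf A_{ij}$.*
3. *No pairwise algorithm dominates ASCEND\*.*

*Proof.* Runs that agree so far use the same $\mathbf A_{ij}$, so by Lemma 2 they make the same next update. This proves part 1. Part 2 is the first claim of that lemma.

For part 3, suppose a pairwise algorithm with function $f$ is never less informative than CBL. Take any table that CBL meets, for a pair $X,Y$ on a set $\mathbf A$. Declare $\mathbf A$ background, $X,Y$ foreground, and all other vertices hidden. Since $\mathbf A$ is valid by Theorem 1, Assumption 1 holds. On this instance, both algorithms see only that table.

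By soundness and Lemma 3, $f$ excludes no relation that R1–R3 leave open. Being no less informative, it must exclude exactly the same relations. Thus $f$ agrees with R1–R3 on every table that CBL meets. The two runs coincide on every DAG, so the pairwise algorithm is never more informative. ∎

### B.5 Fully observed graphs

**Proposition 3.** *Restrict Definitions 2 and 3 to DAGs with $\mathbf U=\emptyset$, and allow entries of $\mathbf M$ to be withdrawn. Then a lazy oracle algorithm dominates ASCEND.*

*Proof.* Let $\mathcal L$ apply R1–R3 to each pair on every set between $\mathbf Z$ and $\mathbf A_{ij}$, together with closure, until nothing changes. It makes each query legal by temporarily withdrawing entries, and it is sound by Theorem 1.

We show that every conclusion drawn on a valid set $\mathbf S$ is implied by those drawn on $\mathbf S'=\mathbf S\cup\mathbf Z$. Induction along ASCEND's run then shows that $\mathcal L$ finds everything ASCEND finds. On $\mathcal G_3$ it also finds $X_2\prec X_4$, using $\{Z,Z',X_1\}$.

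No edge points from $\mathbf X$ to $\mathbf Z$. On a walk ending in $\mathbf X$, the last background vertex is therefore never a collider. Consequently, an open walk for a query on $\mathbf S'$ is entirely foreground after its first vertex. It stays open when background variables leave the conditioning set. So R3 passes from $\mathbf S$ to $\mathbf S'$, and we may assume it fires on neither.

Put $\mathbf C=\mathbf S\setminus W$. By the definition of R1 and Lemma 1, $W$ is a witness on $\mathbf S$ exactly when $W\not\perp Y\mid\mathbf C$ and

$$
W\perp Y\mid\mathbf C\cup X\ \ \text{(for R1)},\qquad W\perp X\mid\mathbf C\ \ \text{(for R2)}.\tag{4}
$$

Given a witness $W$, take a walk from $W$ to $Y$ open given $\mathbf C$. Split it at its last background vertex $W'$, taking $W'=W$ if there is none. The second part shows $W'\not\perp Y\mid\mathbf S'\setminus W'$. The first part avoids $X$, by (W1) and validity of $\mathbf S'$.

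Suppose the relevant independence in (4) failed for $W'$ and $\mathbf S'$. The open walk responsible would be foreground after $W'$. Prefix it with the first part. If that part is non-trivial, then $W'$ lies outside $\mathbf C$ and is a non-collider at the join. The portion after the last visit to $W$ is then an open walk contradicting (4) for $W$ and $\mathbf S$. Hence $W'$ witnesses the same conclusion on $\mathbf S'$. ∎
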